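# On Linear Non-Median Regression Quantiles and Normality, in the Plane and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directional approaches to multiple-output quantile regression fit one Koenker–Bassett hyperplane in each direction. This paper determines when all these hyperplanes, at a single order $\tau\neq1/2$, are true conditional quantiles. We prove that a bivariate distribution giving no mass to lines has this property if and only if it is Gaussian. No density, smoothness, support or moment condition is required. The bivariate theorem yields the same characterization in every higher dimension, for distributions giving no mass to hyperplanes. We also treat the regression case, with at least two responses whose conditional distributions give no mass to hyperplanes. There, the model of Hallin, Paindaveine, and Šiman is correctly specified at one non-median order exactly when the responses follow a Gaussian linear model with a common linear scale. The proof extracts from the tails of the distribution a Riccati equation, which forces a level curve of the directional shortfall to be an ellipse.

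*Key words:* Multiple-output regression, Quantile regression, Characterization of normality, Linearity of regression, Misspecification, Shortfall

*2020 MSC:* 62H05, 62E10, 62J05

## 1. Introduction.

### 1.1. Directional regression quantiles and conditional quantiles.

A Koenker–Bassett [13] regression quantile can be read as a conditional quantile only when the latter is linear. Otherwise it is a best linear approximation; see [3]. In single-output regression, linearity is one modeling assumption, and many distributions satisfy it.

Directional methods run a continuum of such regressions on one distribution. Kong and Mizera [14] regress each projection of the response on the covariates. Hallin, Paindaveine, and Šiman [9], hereafter HPŠ, also use the orthogonal components of the response as regressors. Paindaveine and Šiman [18] relate the two families of hyperplanes through a Lagrange multiplier and show that they bound the same regions.

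The gradient conditions in [9] and [18] say that the sign of an HPŠ residual is *uncorrelated* with the regressors. The hyperplane is a conditional quantile when this sign is *independent* of them. Gaussian distributions have the stronger property in all directions. We ask which other distributions do.

### 1.2. Earlier characterizations.

For conditional means the answer is classical. If all regressions between linear combinations of a random vector are linear, then the vector is elliptical, provided that it has finite variance or that its dimension is at least three; see Vershik [20], Hardin [10] and Eaton [7]. The plane is a real exception, since every symmetric stable vector of index $\alpha\in(1,2)$ in $\mathbb R^2$ has linear regressions. These results turn linearity into a differential equation for the characteristic function, which has no direct analog for quantiles. The Darmois–Skitovich theorem (see [12]) does not apply either, because it requires independence of a whole linear form, and here only one event is independent of the regressors.

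The closest published results we know concern exponential families. Letac, Mattner, and Piccioni [16] show that a natural exponential family on $\mathbb R$ whose median equals its parameter is Gaussian. Piccioni, Kołodziejek, and Letac [19] extend this to any quantile. Barnes, Dytso, Liu, and Poor [4] show that, under additive Gaussian noise, only Gaussian priors have linear posterior medians. In these works the form of the conditional distributions is prescribed in advance.

### 1.3. Our contribution.

Fix one order $\tau\ne1/2$, and let $Z$ be a bivariate random vector whose distribution gives no mass to lines. We prove that, *if the conditional $\tau$-quantile of each linear combination of $Z$ given any other is affine, then $Z$ is Gaussian* (Theorem 4.1). Thus the plane, which is exceptional for means, is not exceptional for non-median quantiles.

The plane is also the decisive case. It implies the result in every dimension and for every fixed number of regressors, as long as hyperplanes carry no mass. Under the same condition on the conditional distributions, it identifies all correctly specified non-median HPŠ regression models with two or more responses (Theorem 4.2). The median must be excluded, as all elliptical distributions have linear conditional medians.

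The proof uses the fact that opposite directions supply *two* linear conditional quantiles, of orders $\tau$ and $1-\tau$. We show that they are parallel, that the distribution has Gaussian-type tails, and that the two constraints are compatible in the tails only if the quantile lines are those of a Gaussian law. All the regularity that is needed is derived along the way.

Section 2 states the linearity property and reduces it to the plane. Section 3 analyzes the planar problem. Section 4 gives the characterization in the location and regression cases. The Appendix contains the proofs.

## 2. Linearity of projection and HPŠ regression quantiles.

Let $Z$ be a random vector in $\mathbb R^d$, $d\ge2$. Our only standing condition is the following one, which holds whenever $Z$ has a density.

**Assumption (C).** *$\mathrm P[b\cdot Z=a]=0$ for all $b\in\mathbb R^d\setminus\{0\}$ and $a\in\mathbb R$.*

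**Definition 2.1.** *Let $\tau\in(0,1)$ and $1\le k\le d-1$. We say that $Z$ has property $\mathrm L_k(\tau)$ if, for all linearly independent $b,\xi_1,\dots,\xi_k\in\mathbb R^d$, there are real numbers $a_0,\dots,a_k$ such that*
$$
\mathrm P\Big[b\cdot Z<a_0+\sum_{i=1}^k a_i\,\xi_i\cdot Z\ \Big|\ \xi_1\cdot Z,\dots,\xi_k\cdot Z\Big]=\tau\quad\text{a.s.}\tag{2.1}
$$

Under Assumption (C), (2.1) says exactly that some version of the conditional $\tau$-quantile is affine. Property $\mathrm L_1(\tau)$ concerns projection regression quantiles with one regressor.Property $\mathrm L_{d-1}(\tau)$ says that every HPŠ hyperplane of order $\tau$ is a conditional quantile, whenever first moments make these hyperplanes well defined. Indeed, an affine conditional quantile minimizes the expected check loss among all measurable predictors. Hence so does every affine minimizer, which is then itself a conditional quantile.

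Replacing $b$ with $-b$ shows that $\mathrm L_k(\tau)$ and $\mathrm L_k(1-\tau)$ are equivalent. Property $\mathrm L_1(\tau)$ passes to all bivariate marginals, so the next result reduces the problem to the plane.

**Proposition 2.1.** *Under Assumption (C), $\mathrm L_k(\tau)$ implies $\mathrm L_1(\tau)$.*

For $b\ne0$, write
$$
H_b:=\{b\cdot Z<q_\tau(b\cdot Z)\},\qquad \psi_b:=\tau-\mathbb I_{H_b},
$$
where $q_\tau$ denotes a $\tau$-quantile. Up to null sets, $H_b$ does not depend on the choice of that quantile.

## 3. Analysis of the bivariate problem.

Throughout this section, $d=2$, $\tau<1/2$, and $Z$ satisfies Assumption (C) and $\mathrm L_1(\tau)$. We let $c:=\Phi^{-1}(1-\tau)>0$, where $\Phi$ is the standard normal distribution function.

### 3.1. Lagrange multipliers and conjugate directions.

Call $b$ and $\xi$ *conjugate* if $H_b$ is independent of $\xi\cdot Z$.

**Lemma 3.1.** *(i) Conjugacy is symmetric and depends only on the lines $\mathbb Rb$ and $\mathbb R\xi$. Each line has exactly one conjugate line, which depends on it continuously.*

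*(ii) All moments of $Z$ are finite. The function $\Psi(b):=\mathrm E[\psi_b\,b\cdot Z]$ is convex, and it is positive and continuously differentiable away from the origin, with gradient $\lambda(b):=\mathrm E[\psi_bZ]$. The tangent to the curve $\{\Psi=1\}$ at $\xi$ is conjugate to $\xi$.*

Here $\lambda$ is the Lagrange multiplier of [18] and $\Psi/\tau$ is the shortfall. In the language of normed planes, the symmetry in Lemma 3.1 is Radon's property; see [17]. Many non-elliptical curves have it.

Parametrize $\{\Psi=1\}$ as $\xi(\theta)$, with $\theta$ on a circle $\mathbb T$ and $\det(\xi,\dot\xi)=1$. Dots denote derivatives in $\theta$. Put $x_\theta(z):=\xi(\theta)\cdot z$ and $y_\theta:=-\dot x_\theta$. Inside probabilities, these functions are evaluated at $Z$. If $c_-(\theta)<c_+(\theta)$ are quantiles of $y_\theta$ of orders $\tau$ and $1-\tau$, then Lemma 3.1 gives
$$
\mathrm P[y_\theta<c_-(\theta)\mid x_\theta]=\mathrm P[y_\theta>c_+(\theta)\mid x_\theta]=\tau .\tag{3.1}
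$$

**Lemma 3.2.** *The functions $\dot\xi$ and $c_\pm$ are Lipschitz. Almost everywhere, $\ddot\xi+\kappa\xi=0$, where $\kappa$ lies between two positive constants.*

### 3.2. Tail analysis.

The leading order of the tails ties the distance between the two quantile lines to the curvature $\kappa$.

**Lemma 3.3.** *There is a constant $\sigma>0$ such that*
$$
c_+-c_-=2c\sigma\sqrt\kappa\ \text{ a.e.},\qquad \int_{\mathbb T}(c_++c_-)\,d\theta=0,
$$
*and $t^{-2}\log\mathrm E[e^{tx_\theta}]\to\sigma^2/2$ as $t\to\infty$, uniformly in $\theta$.*

In particular, $\kappa$ has a Lipschitz version, and this allows a normalization. Add to $x_\theta$ a periodic primitive of $(c_++c_-)/2$, divide by $\sigma$, and take $\int\sqrt\kappa\,d\theta$ as the new parameter. We keep the notation $\theta$, $\mathbb T$, $x_\theta$ and $y_\theta=-\dot x_\theta$. The functions $x_\theta$ are now affine in $z$, and they satisfy
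$$
\ddot x_\theta+g(\theta)\dot x_\theta+x_\theta=j(\theta),\tag{3.2}
$$
$$
\mathrm P[y_\theta<-c\mid x_\theta]=\mathrm P[y_\theta>c\mid x_\theta]=\tau .\tag{3.3}
$$
The functions $g$ and $j$ are bounded and do not depend on $z$. Since $g$ is the derivative of $\log\sqrt\kappa$, it integrates to zero. The next two orders of the tails determine both functions.

**Lemma 3.4.** *Almost everywhere, $j$ is constant and $g=0$.*

This is the main step. Its proof arrives at the Riccati equation
$$
3(1+c^2)\,\dot g+(1+5c^2)\,g^2=\text{constant},\tag{3.4}
$$
whose periodic solutions are constant. We use exponential weights in the manner of Agmon [2]. As $g$ is initially only measurable, we also borrow the idea of a corrector from homogenization theory [5].

By Lemma 3.4, $x_\theta-j=(x_0-j)\cos\theta+\dot x_0\sin\theta$. After an affine change of coordinates, (3.3) therefore holds in every orthonormal frame.

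**Lemma 3.5.** *If (3.3) holds with $x_\theta(z)=z_1\cos\theta+z_2\sin\theta$ for all $\theta$, then $Z$ is Gaussian.*

## 4. Characterization of normality.

### 4.1. The location case.

**Theorem 4.1.** *Let $d\ge2$, $1\le k\le d-1$ and $\tau\in(0,1)\setminus\{1/2\}$. Under Assumption (C), $Z$ has property $\mathrm L_k(\tau)$ if and only if $Z$ is Gaussian.*

In the portfolio setting of [18], $Z$ collects asset returns. The conditional quantile of one portfolio given the return of another is a CoVaR, usually estimated by linear quantile regression [1]. Under Assumption (C), this specification is exact for all pairs of portfolios at one non-median level only if returns are Gaussian. This is so already with two assets.

### 4.2. The general regression case.

Let $\mathbf Y$ be an $m$-variate response and $\mathbf X=(1,\mathbf W')'$ a $p$-variate regressor. For $u\in\mathcal S^{m-1}$, let $\Pi_u$ be the orthogonal projection onto $u^\perp$. The HPŠ model is *correctly specified at order $\tau$* if, for every $u$, there are $a_u\in\mathbb R^p$ and $b_u\in\mathbb R^m$ with $b_u\cdot u=1$ and
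$$
\mathrm P[\,b_u\cdot\mathbf Y<a_u\cdot\mathbf X\mid\mathbf W,\Pi_u\mathbf Y\,]=\tau\quad\text{a.s.}\tag{4.1}
$$

**Theorem 4.2.** *Let $m\ge2$ and $\tau\in(0,1)\setminus\{1/2\}$. Assume that the conditional distribution of $\mathbf Y$ given $\mathbf W$ almost surely satisfies Assumption (C). Then the HPŠ model is correctly specified at order $\tau$ if and only if*
$$
\mathbf Y=B\mathbf X+(\gamma\cdot\mathbf X)\,\varepsilon\tag{4.2}
$$
*for some $m\times p$ matrix $B$, some $\gamma\in\mathbb R^p$ with $\gamma\cdot\mathbf X>0$ a.s., and some nondegenerate centered Gaussian vector $\varepsilon$ independent of $\mathbf W$.*

In this setting, correct specification at one non-median order thus implies correct specification at all orders.

The theorem also separates the two approaches compared in [18]. In model (4.2), the conditional quantiles of all projections $u\cdot\mathbf Y$ given $\mathbf W$ alone are linear for *any* error distribution. The HPŠ regressions bound the same regions, but they have a conditional interpretation only for Gaussian errors. The regions themselves, and their local versions [8], do not rely on that interpretation.

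## A. Appendix.

The letter $C$ denotes positive constants that may change from line to line. We use three published results.

- **Quantiles of exponential families** ([19, Theorem 1], rescaled). Let $V$ have a finite moment generating function on $\mathbb R$. Fix an order in $(0,1)$ and $v>0$. Suppose that, for every $s$, $a+vs$ is a quantile of that order for the law of $V$ tilted by $e^{sV}$. Then $V$ is Gaussian with variance $v$.
- **The Lau–Rao theorem** [15]. Let $f\ge0$ be locally integrable on $[0,\infty)$ and let $\mu$ be a finite absolutely continuous measure there. If $f(s)=\int f(s+v)\,\mu(dv)$ a.e., then $f$ is a.e. a multiple of an exponential.
- **The support theorem** [11]. If all one-dimensional orthogonal projections of a compactly supported complex measure on $\mathbb R^2$ vanish outside $[-R,R]$, then the measure vanishes outside the disc of radius $R$.

Two facts hold under Assumption (C) in any dimension.

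**(F1)** *The map $b\mapsto\psi_b$ is continuous in probability.* If $b_n\to b\neq0$, the corresponding quantiles are bounded. Each of their limit points is a $\tau$-quantile of $b\cdot Z$, and the limiting hyperplane carries no mass. Consequently, independence of $H_b$ and a linear function of $Z$ is preserved under limits.

**(F2)** *The event $H_b$ cannot be independent both of $\xi\cdot Z$ and of $(\xi-b)\cdot Z$.* Otherwise the a.s. positive variable
$$
\psi_b\big\{\arctan(\xi\cdot Z)-\arctan\big((\xi-b)\cdot Z+q_\tau(b\cdot Z)\big)\big\}
$$
would have mean zero.

**Proof of Proposition 2.1.** Passing to a $(k+1)$-dimensional marginal, we may assume that $k=d-1$. For a unit vector $u$, let $B(u)$ be the nonempty set of $b$ such that $b\cdot u=1$ and $H_b$ is independent of $\Pi_uZ$. Given $\Pi_uZ$, any two such events are nested and equally likely. They thus coincide a.s., which shows that $B(u)$ is convex.

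By (F1), the graph of $B$ is closed. It is also bounded. If it were not, normalizing and passing to the limit would give $b\perp u$ with $H_b$ independent of $\Pi_uZ$, hence of itself.

The map $z\mapsto|z|B(z/|z|)$, with value $\{0\}$ at $0$, is therefore upper semicontinuous with compact convex values. Each of its values $v$ satisfies $z\cdot v=|z|^2$. Such a coercive map is onto, by a standard application of Kakutani's fixed point theorem. So, for each $b\ne0$, there is a unit vector $u(b)$ with $b\cdot u(b)>0$ such that $H_b$ is independent of $\Pi_{u(b)}Z$.

If there were two such vectors $u_1\neq u_2$, we could choose $\xi\perp u_1$ with $\xi-b\perp u_2$, contradicting (F2). Hence $u(b)$ is unique, and it is continuous by (F1). As $b$ runs along any half-circle from $\xi$ to $-\xi$, the quantity $\xi\cdot u(b)$ changes sign. At a zero, $H_b$ is independent of $\xi\cdot Z$. This is $\mathrm L_1(\tau)$. □

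**Proof of Lemma 3.1.** (i) Let $H_b=\{y<a\}$ be independent of $x$, where $y=b\cdot Z$ and $x=\xi\cdot Z$. Then $b$ and $\xi$ are linearly independent. By $\mathrm L_1(\tau)$, there is $\eta=\xi+tb$ such that $H_\eta=\{x+ty<a'\}$ is independent of $y$. In particular, $\mathrm E[\psi_b\psi_\eta]=0$.

Given $x$, both $\psi_b$ and $\psi_\eta$ are monotone step functions of $y$, and $\psi_b$ is centered and nonconstant. Their conditional covariance has a fixed sign and vanishes only when $\psi_\eta$ is conditionally constant. So $\psi_\eta$ is a function of $x$. The conditional law of $y$ charges both sides of $a$, whence $H_\eta=\{x+ta<a'\}=H_\xi$ a.s. This proves symmetry.

The relation is unchanged when $\xi$ is multiplied by a nonzero scalar, so by symmetry the same holds for $b$. Two nonproportional conjugates of $b$ could be rescaled to differ by $b$, contradicting (F2). Existence follows from $\mathrm L_1(\tau)$, and continuity from (F1).

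(ii) Take $n\ge6$ equally spaced unit vectors $\xi_i$ on a half-circle, with conjugates $b_i$. The strip $S_i$ between $H_{b_i}$ and $H_{-b_i}$ has probability $1-2\tau$ and is independent of $\xi_i\cdot Z$. These strips are pairwise nonparallel, hence disjoint outside a disc. If $|z|>2R$, then $|\xi_i\cdot z|>R$ for at least $n/2$ indices. For large $R$, therefore,
$$
\tfrac n2(1-2\tau)\,\mathrm P[|Z|>2R]\le\sum_i\mathrm P[|\xi_i\cdot Z|>R,\ S_i]\le\mathrm P[|Z|>R].
$$
As $n$ is arbitrary, all moments are finite.

Each $\psi_\eta$ is centered with values in $[\tau-1,\tau]$, so $\lambda(\eta)\cdot b\le\lambda(b)\cdot b=\Psi(b)$. Thus $\Psi$ is convex, and it has the continuous subgradient $\lambda$, which must be its gradient. It is positive because $\psi_b\,(b\cdot Z-q_\tau(b\cdot Z))>0$ a.s. Finally, if $b$ is conjugate to $\xi$, then $b\cdot\lambda(\xi)=\mathrm E[\psi_\xi\,b\cdot Z]=0$. □

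**Proof of Lemma 3.2.** By Assumption (C) and compactness, $c_\pm$ are bounded and $c_+-c_-$ is bounded away from zero. We work at $\theta=0$, with constants that do not depend on this base point. Write $x=x_0$ and $y=y_0$. Fix one of the two signs, put $a=c_\pm(0)$, and let $I_\theta$ be the centered indicator of $\{y_\theta>c_\pm(\theta)\}$.

For small $\theta\ne0$, $y_\theta$ is a positive multiple of $y+\alpha x$. Here $\alpha=\alpha(\theta)\to0$, and $\alpha$ has the sign of $\theta$ by convexity and Lemma 3.1(i). Define $t=t(\theta)$ by
$$
\{y_\theta>c_\pm(\theta)\}=\{y+\alpha(x-t)>a\}.
$$
Then $(I_\theta-I_0)/\theta$ is nonnegative on $\{x>t\}$ and nonpositive on $\{x<t\}$. It vanishes unless $|y-a|\le|\alpha||x-t|$. For $\chi\in C^1_c(\mathbb R)$, (3.1), (F1) and dominated convergence give
$$
\theta^{-1}\mathrm E[(I_\theta-I_0)\chi(x)]=\theta^{-1}\mathrm E[I_\theta\{\chi(x)-\chi(x_\theta)\}]\ \longrightarrow\ \int\chi'\,d\mu,\tag{A.1}
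$$
where $\mu(A):=\mathrm E[I_0\,(y-a)\,\mathbb I_A(x)]$.

The positive measures $\mu$ are uniformly bounded and uniformly tight. Given $x$, the variable $y$ lies beyond the *other* quantile line with probability $\tau$. Hence the law of $x$ is at most $C\mu$.

Let $t^*\in[-\infty,\infty]$ be a limit point of $t(\theta)$. By (A.1), $\mu$ has a nondecreasing density to the left of $t^*$ and a nonincreasing one to the right. Its mass is bounded, and a fixed interval carries mass at least $1/C$, so $|t^*|\le C$. Moreover, away from $t^*$, the law of $x$ has a density at most $C/|x-t^*|$.

This last conclusion applies to every projection, in particular to $y$. At least one of $c_-(0)$ and $c_+(0)$ is at distance $1/C$ or more from the exceptional point of $y$. For that choice of $a$, we have $\mathrm P[|y-a|\le s]\le Cs$ for small $s$. By tightness, one fixed $\chi$ satisfies $\int\chi'\,d\mu\ge1/C$ at all base points. Then (A.1) yields
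$$
\liminf_{\theta\to0}\alpha(\theta)/\theta\ge1/C .
$$

The conjugation map thus has lower derivative at least $1/C$ everywhere, so its inverse is Lipschitz. Being an involution, it is bi-Lipschitz. Together with $\det(\xi,\dot\xi)=1$ and convexity, this gives the assertions about $\xi$. Finally, $\alpha=O(\theta)$ and $\limsup|t(\theta)|\le C$ bound all Dini derivatives of $c_\pm$. □

**Proof of Lemma 3.3.** Let $N(z):=\max_\theta x_\theta(z)$, which is comparable to $|z|$. On the arc $\{\theta:x_\theta(z)>R\}$, we have $\dot y_\theta=\kappa x_\theta\ge R/C$. The part of this arc where $c_-\le y_\theta\le c_+$ therefore has length at most $C/R$. If $N(z)>R+A/R$ and $R^2\ge A$, the whole arc has length at least $\sqrt A/(CR)$. Integrating (3.1) in $\theta$ gives
$$
\mathrm P[N>R+A/R]\le CA^{-1/2}\,\mathrm P[N>R].
$$
With $A$ large, iteration shows that $Z$ is sub-Gaussian.

Let $M(t,\theta):=\mathrm E[e^{tx_\theta}]$, and let $\mathrm P_{t,\theta}$ be the law tilted by $e^{tx_\theta}$. Since $M\ge e^{-Ct}$, there is $C_1$ such that
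$$
\mathrm E_{t,\theta}\big[(1+|Z|)\,\mathbb I_{\{|Z|>C_1t\}}\big]\to0\qquad(t\to\infty),\tag{A.2}
$$
uniformly in $\theta$. On $\{|Z|\le C_1t\}$, we have $t(x_{\theta+s/t}-x_\theta)=-sy_\theta+O(s^2)$. By (3.1), the strip $c_-\le y_\theta\le c_+$ has $\mathrm P_{t,\theta}$-probability $1-2\tau$. Hence $M(t,\theta+s/t)\ge M(t,\theta)/C$ for $|s|\le1$ and large $t$. Iterating,
$$
|\log M(t,\theta')-\log M(t,\theta)|\le C(1+t|\theta'-\theta|).\tag{A.3}
$$
It follows that, for each $s$, $\mathrm E_{t,\theta}[e^{sy_\theta}\mathbb I_{\{|Z|\le C_1t\}}]$ is bounded uniformly in $\theta$ and in large $t$.

Fix $\theta$ at which $\ddot\xi$ exists, and set $\Lambda(t)=\log M(t,\theta)$. Convexity gives $-C\le\Lambda'(t)\le Ct$. Each interval $[n,n+1]$ thus contains some $t_n$ with $\Lambda''(t_n)=O(n)$. Any subsequence has a further one along which, under $\mathrm P_{t_n,\theta}$, $x_\theta/t_n$ tends in probability to a constant $L\ge0$ and $y_\theta$ tends in law to some $V$. Along it, with $t=t_n$,
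$$
t(x_{\theta+s/t}-x_\theta)=-sy_\theta-\tfrac12\kappa Ls^2+o_{\mathrm P}(1),\qquad y_{\theta+s/t}=y_\theta+\kappa Ls+o_{\mathrm P}(1).
$$

The bounds above make the likelihood ratios uniformly integrable, and show that $V$ has all exponential moments. Apply (3.1) at $\theta+s/t$ and pass to the limit. For every $s$, the numbers $c_-(\theta)-\kappa Ls$ and $c_+(\theta)-\kappa Ls$ are then quantiles, of orders $\tau$ and $1-\tau$, for the law of $V$ tilted by $e^{-sV}$.

The case $L=0$ is impossible: $V$ charges $[c_+,\infty)$, so the tilted mass of $(-\infty,c_-]$ tends to zero as $s\to-\infty$. By [19], $V$ is therefore Gaussian with variance $\kappa L$. Its mean is $(c_++c_-)/2$, and $c_+-c_-=2c\sqrt{\kappa L}$. This determines $L$, so that $\Lambda'(t)\sim Lt$ and $\Lambda(t)\sim Lt^2/2$. By (A.3), $L=:\sigma^2$ does not depend on $\theta$, and the last limit is uniform in $\theta$.

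Chernoff's bound now gives $x_\theta/t\to\sigma^2$ in $\mathrm P_{t,\theta}$-probability along all $t\to\infty$. Hence $\mathrm E_{t,\theta}[y_\theta]\to(c_++c_-)/2$, boundedly and for a.e. $\theta$. The left side equals $-t^{-1}\partial_\theta\log M$, which integrates to zero. □

**Proof of Lemma 3.4.** We use the normalized coordinates of (3.2)–(3.3). Put
$$
r:=\max_\theta x_\theta(z),\qquad h:=1/r,
$$
and let $\theta^*$ be the maximizer, which is unique when $r\ge r_0$ with $r_0$ large. Lemma 3.3 gives $\log\mathrm E[e^{tr}]\sim t^2/2$. Thus $\mathrm E[e^{sr^2/2}]$ is finite for $s<1$ and infinite for $s>1$.

*Step 1: weights and test functions.* For $i\in\{1,2\}$, $\nu\ge1$ and $\epsilon\in[0,1/2]$, define
$$
\ell(x):=1-\epsilon+\min(\nu x^{-i},\tfrac12),\qquad G(x):=\exp\int_1^x\ell(v)v\,dv\qquad(x\ge1),
$$
and $G(x):=0$ for $x<1$. Note that $|\ell'(x)|\le1/x$. Call the weight $G$ *admissible* if $r^nG(r)$ is integrable for all $n$. This holds whenever $\epsilon>0$. Below, $\ell$ means $\ell(r)$, and $\delta:=|\ell-1|$. Put
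$$
\langle A\rangle_k:=\mathrm E\big[A\,h^kG(r)\,\mathbb I_{\{r\ge r_0\}}\big],\qquad m_k:=\langle1\rangle_k .
$$
We write $A\equiv O(B)$ if, for each integer $k$,
$$
|\langle A\rangle_k|\le C\langle B\rangle_k+C'
$$
with $C$ and $C'$ independent of the admissible weight. Such a relation may be multiplied by any power of $h$.

Let $\psi_e(y):=2\tau-\mathbb I_{\{|y|>c\}}$ and $\psi_o(y):=\operatorname{sign}(y)\mathbb I_{\{|y|>c\}}$. Let $\psi$ be a linear combination of these, and let $a(\theta,x)$ be a bounded amplitude. By (3.3) and Fubini's theorem, the function
$$
F(z)=\int_{\mathbb T}a(\theta,x_\theta)\,\psi(y_\theta)\,x_\theta^{1-k}G(x_\theta)\,d\theta\tag{A.4}
$$
has mean zero. It is bounded on $\{r<r_0\}$, uniformly in the weight. Therefore, an expansion $F=h^kG(r)\{A+O(B)\}$ for each $k$ implies $A\equiv O(B)$.

*Step 2: first-order expansions.* By (3.2) and the strict convexity of $\{\Psi=1\}$, we have $r-x_\theta\ge r|\theta-\theta^*|^2/C$. The range $|\theta-\theta^*|>h^{9/10}$ thus contributes to (A.4) less than $G(r)$ times any power of $h$. On the remaining arc, use $y=y_\theta$ as the variable. With $q:=g(\theta)y+j(\theta)$, equation (3.2) becomes
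$$
\frac{d\theta}{dy}=\frac1{x-q},\qquad \frac{d}{dy}\frac{x^2}2=-\frac{y}{1-q/x}.\tag{A.5}
$$
It follows that $\theta=\theta^*+hy+O(h^2)$, $hx=1+O(h^2)$, and
$$
x^{1-k}G(x)\,d\theta=h^kG(r)\,e^{-\ell y^2/2}\Big\{1+h\Big(q-\ell\int_0^yvq(v)\,dv\Big)+O(h^2)\Big\}dy.\tag{A.6}
$$
Under the integral sign, error terms may carry polynomial factors in $y$.

For a kernel $K$ and a bounded function $f$ on $\mathbb T$, set $K[f]:=\int K(y)f(\theta^*+hy)\,dy$. Let $\varphi(y):=e^{-y^2/2}$ and, for $\psi=\psi_e,\psi_o$, define respectively $N=N_e,N_o$ by
$$
N(y):=\psi(y)\varphi(y)-y\int_y^{\operatorname{sign}(y)\infty}\psi\varphi .
$$
Then $N_e$ is even, $N_o$ is odd, and
$$
\int N_e=\int\psi_e\,(1-\tfrac12y^2)\varphi=c\varphi(c),\qquad
\int yN_o=\int\psi_o\,(y-\tfrac13y^3)\varphi=2\beta\varphi(c),
$$
where $\beta:=(1-c^2)/3$. Also let
$$
D(\ell):=\int\psi_e\,e^{-\ell y^2/2}\,dy=2\sqrt{2\pi/\ell}\,\big\{\Phi(c\sqrt\ell)-\Phi(c)\big\}.
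$$
The ratio $D(\ell)/(\ell-1)$ lies between two positive constants.

Insert a smooth amplitude $a(\theta)$ in (A.4), and interchange the two integrations that arise from (A.6). With $a$ and $\dot a$ evaluated at $\theta^*$ when outside brackets, we obtain
$$
2\varphi(c)\dot a+(yN_o)[ag]+N_o[aj]\equiv O(h+\delta),\tag{A.7}
$$
$$
D(\ell)a+h\,(yN_e)[ag]+h\,N_e[aj]\equiv O(h^2+h\delta).\tag{A.8}
$$
No smoothness of $g$ or $j$ is used here. We replace $y$ by $(\theta-\theta^*)/h$ through a change of variable, which moves the piecewise smooth kernels by $O(h)$ in $L^1$.

*Step 3: a corrector.* Let $K$ be continuous and $C^2$ on each of finitely many closed pieces of $\mathbb R$. Assume that $K,K',K''$ decay exponentially and that $\int K=0$. We claim that, with $\omega(y):=1/\cosh(\eta y)$ and $\eta>0$ small enough,
$$
K[f]\equiv O\big((h+\delta)\,\omega[|f|]+h^3\|f\|_\infty\big),\tag{A.9}
$$
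where the constant $C$ does not depend on $f$.

Let $\psi_+:=(\psi_o-\psi_e)/2=\mathbb I_{\{y>c\}}-\tau$ and $K_0:=\psi_+\varphi$. As in [19], the function $H:=(y-c)K_0/\varphi(c)$ is a probability density. Differentiating $K_0$ gives, for the transform $\hat f(\zeta)=\int e^{\mathrm i\zeta y}f(y)\,dy$,
$$
(c-\mathrm i\zeta)\hat K_0(\zeta)=\varphi(c)\{e^{\mathrm ic\zeta}-\hat H(\zeta)\}.
$$
We have $|\hat H(\zeta)|<1$ for real $\zeta\ne0$, and $\hat H,\hat K=O(|\zeta|^{-2})$ in a strip around the real axis. In a thin enough strip, the only zero of $\hat K_0$ is therefore the origin. It is simple, since $\int yK_0=\varphi(c)$. Hence $\hat K/\hat K_0$ is analytic there, and
$$
\hat K/\hat K_0=\varphi(c)^{-1}e^{-\mathrm ic\zeta}(c-\mathrm i\zeta)\hat K+O(|\zeta|^{-3}).
$$
The first term is the transform of a multiple of a translate of $K'+cK$. Shifting the contour in the remainder, we find $K=K_0*R$, where $R$ is piecewise $C^1$ with finitely many jumps and $R,R'$ decay exponentially.

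Now use (A.4) with $\psi_+$ and the amplitude $\int R(v)f(\theta+v/x)\,dv$. This amplitude equals
$$
\int hx\,R\big(hxu-x(\theta-\theta^*)\big)\,f(\theta^*+hu)\,du .
$$
The argument of $R$ is $u-y+O\big(h(1+y^2)(1+h|u|)\big)$. Integrate first in $y$, using (A.6). Away from the jumps of $R$ we use the bound on $R'$, and the jumps affect a set of $y$ of Gaussian measure $O(h\omega(u))$. The coefficient of $f(\theta^*+hu)$ is thus $(K_0*R)(u)+O((h+\delta)\omega(u))$. This proves (A.9).

Next, write $|f|$ as its mean plus $\dot f_1$, where $f_1$ is periodic and $\|f_1\|_\infty\le C\|f\|_1$. Since $\omega[\dot f_1]=-h^{-1}\omega'[f_1]$, applying (A.9) to the kernel $\omega'$ gives, for each $\eta>0$,
$$
\omega[|f|]\equiv O\big((1+\delta/h)\,\|f\|_1\big).\tag{A.10}
$$

*Step 4: the limiting law of $\theta^*$.* Suppose that, for the chosen $i$,
$$
D(\ell)\equiv O(h^i+h\delta).\tag{A.11}
$$
For $i=1$ this follows from (A.8). For $i=2$ it will be checked in Step 6.

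There is $\nu$ such that $m_2=\infty$ at $\epsilon=0$. If not, all weights with $\epsilon=0$ are admissible, since increasing $\nu$ absorbs any power of $r$. For large $\nu$, the term $D(\ell)\ge\min(\nu h^i,1/2)/C$ dominates the error in (A.11) outside a fixed bounded set. So $m_i$ stays bounded as $\nu\to\infty$. But $G(r)$ then increases to $e^{3(r^2-1)/4}$, and $h^ie^{3r^2/4}$ is not integrable. This is a contradiction.

Fix such a $\nu$ and let $\epsilon\downarrow0$. For $k\le2$,
$$
m_k\to\infty,\qquad m_{k+1}=o(m_k),\qquad \epsilon m_k=O(m_{k+i}+1).\tag{A.12}
$$
The second relation holds because the weights are uniformly bounded on bounded sets. The third follows from (A.11), since $\ell-1=-\epsilon+O(h^i)$. Consequently, (A.10) gives
$$
\limsup_{\epsilon\downarrow0}\ \langle\omega[|f|]\rangle_k/m_k\le C\|f\|_1 .\tag{A.13}
$$

Let $\pi_k$ be a weak limit point of the law of $\theta^*$ under $\langle\cdot\rangle_k/m_k$. For each kernel $K$ of Step 2,
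$$
\langle K[f]\rangle_k/m_k\to\Big(\int K\Big)\int f\,d\pi_k .
$$
This is clear for continuous $f$. By (A.13), $\pi_k$ has a bounded density and the limit extends to all bounded $f$. Now (A.7) yields $\int(\dot a+\beta ga)\,d\pi_k=0$ for every smooth $a$. So all these limit points, for all $k\le2$, have the same positive Lipschitz density $\pi$, determined by
$$
\dot\pi=\beta g\pi .\tag{A.14}
$$

Finally, $D(\ell)=D(1-\epsilon)+\nu D'(1)h^i+O(h^i(h+\epsilon))$, and $\epsilon m_0/m_i$ is bounded. Along a subsequence, therefore,
$$
\langle D(\ell)a\rangle_0/m_i\to\gamma_i\int a\pi,\tag{A.15}
$$
with a constant $\gamma_i$ that does not depend on $a$.

*Step 5: $j$ is constant.* Take $i=1$. Divide (A.8), with $k=0$, by $m_1$ and pass to the limit. This gives
$$
\gamma_1\int a\pi+c\varphi(c)\int aj\pi=0
$$
for all smooth $a$, so $j$ is constant. Subtract this constant from $x_\theta$. We may now assume that $j=0$, and Steps 1–4 apply to the new $x_\theta$.

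*Step 6: $g$ vanishes.* Let $\tilde g$ be smooth with $\|\tilde g\|_\infty\le\|g\|_\infty$, and put $f:=g-\tilde g$. Add two test functions (A.4). The first uses $\psi_e$ and a smooth amplitude $a(\theta)$. The second uses $\psi_o$ and the amplitude $c\,a(\theta)f(\theta)/x$.

By (A.6), the terms of order $h$ that contain $f$ have the kernel
$$
K:=yN_e+c\,\psi_o\varphi .
$$
This kernel is odd and its jumps at $\pm c$ cancel, so Step 3 applies to it. Taking $\tilde g=0$ and $a=1$ gives $D(\ell)+hK[g]\equiv O(h^2+h\delta)$. By (A.9), (A.11) then holds with $i=2$. Fix $\nu$ as in Step 4 for $i=2$, and take $k=0$.

We now expand one order further. For fixed $\nu$, replacing $\ell(x)$ by $\ell(r)$ in $G(x)/G(r)$ costs $O(h^4)$. Leaving aside the terms that contain $f$, (A.5) gives, up to $O(h^3)$,
$$
\begin{aligned}
\theta-\theta^*&=hy+\tfrac12h^2\tilde gy^2,\\
x\,d\theta/dy&=1+h\tilde gy+h^2(\dot{\tilde g}+\tilde g^2)y^2,\\
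\tfrac12(r^2-x^2)&=\tfrac12y^2+\tfrac13h\tilde gy^3+\tfrac14h^2(\dot{\tilde g}+\tilde g^2)y^4,
\end{aligned}
$$
with coefficients evaluated at $\theta^*$. In the integrand, the term of order $h$ is odd in $y$ and integrates to zero. At $\ell=1$, the term of order $h^2$ is $\psi_e\varphi$ times
$$
y^2\Big\{\tfrac12\ddot a+\tfrac32\tilde g\dot a+(\dot{\tilde g}+\tilde g^2)a\Big\}
-y^4\Big\{\tfrac13\tilde g\dot a+\tfrac14\dot{\tilde g}a+\tfrac7{12}\tilde g^2a\Big\}
+\tfrac1{18}y^6\tilde g^2a .
$$
The integrals of $y^2$, $y^4$ and $y^6$ against $\psi_e\varphi$ equal $-2c\varphi(c)$ times $1$, $c^2+3$ and $c^4+5c^2+15$, respectively. The term of order $h^2$ thus integrates to $-2c\varphi(c)\mathcal L_{\tilde g}a$, where
$$
\mathcal L_{\tilde g}a:=\frac{\ddot a}2+\frac{3-2c^2}6\,\tilde g\dot a+\frac{1-c^2}4\,\dot{\tilde g}a+\frac{3-11c^2+2c^4}{36}\,\tilde g^2a .
$$

We return to the terms that contain $f$. Those of order $h^2$ are bounded by $Ch^2\omega[|f|]$. Those of order $h$ sum to $h\int K(y)(af)(\theta(y))\,dy$, with an error of that same size plus $O(h\delta)$. Because $K$ is Lipschitz with a rapidly decaying derivative, the change of variable to $(\theta-\theta^*)/h$ turns this sum into $hK[af]+O(h^2\omega[|f|])$. Altogether,
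$$
\frac{F}{G(r)}=D(\ell)a-2c\varphi(c)h^2\mathcal L_{\tilde g}a+hK[af]+O\big(h^2\omega[|f|]\big)+O_{\tilde g}(h^3+h\delta).
$$
Only the last constant depends on derivatives of $\tilde g$.

Take expectations, divide by $m_2$, and let $\epsilon\downarrow0$ along the subsequence in (A.15). By (A.12), $\langle h^3+h\delta\rangle_0=o(m_2)$. By (A.9) and (A.13), the terms containing $f$ contribute at most $C\|f\|_1$. Hence
$$
\Big|\gamma_2\int a\pi-2c\varphi(c)\int\pi\,\mathcal L_{\tilde g}a\Big|\le C\|g-\tilde g\|_1,
$$
with $C$ independent of $\tilde g$.

Write $\int\dot{\tilde g}a\pi=-\int\tilde g(\dot a\pi+a\dot\pi)$, and let $\tilde g\to g$ in $L^1$, boundedly. By (A.14), $\ddot\pi$ is $\beta$ times the distributional derivative of $g\pi$. In the limiting identity, that derivative has the total coefficient
$$
\frac\beta2-\frac{3-2c^2}6+\frac{1-c^2}4=-\frac{1+c^2}{12}\ne0,
$$
and all other terms are bounded functions. So $g\pi$, and hence $g$, has a Lipschitz version. Dividing by $\pi$ and collecting terms gives (3.4). A periodic solution of this autonomous scalar equation is constant. Since $g$ integrates to zero, $g=0$. □

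**Proof of Lemma 3.5.** We first prove rotation invariance. For $l\ge1$, let $\mu_l(dr):=\mathrm E[e^{-\mathrm il\arg Z};|Z|\in dr]$. Let $Q$ be the polynomial with $\sin l\alpha=Q(\cos\alpha)\sin\alpha$, so that $Q(1)=l$. Take the $l$th Fourier coefficient in $\theta$ of the identity $\mathrm E[\psi_o(y_\theta)\chi(x_\theta)]=0$. As $\chi$ is arbitrary, for a.e. $x>0$,
$$
\int_{r>R}Q(x/r)\,r^{-1}\mu_l(dr)=0,\qquad R:=\sqrt{x^2+c^2}.
$$
With $T(R):=\int_{r>R}r^{-1}\mu_l(dr)$, integration by parts gives
$$
Q(x/R)\,T(R)=\int_R^\infty Q'(x/r)\,x\,r^{-2}\,T(r)\,dr .
$$
Hence $|T(R)|\le C\int_R^\infty|T(r)|\,dr/r$ for all $R$ beyond some $R_l$. Since all moments are finite, so is $S_n:=\sup_{R\ge R_l}R^n|T(R)|$, and $S_n\le(C/n)S_n$. Taking $n>C$ shows that $\mu_l$ has compact support.

The $l$th angular harmonic of the law of $Z$ is therefore a compactly supported complex measure. It is a superposition of rotations of that law, so it annihilates every function $\psi_e(y_\theta)\chi(x_\theta)$. Let $R$ be the radius of its support.

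Suppose that $R>c$. On the part of the support where $|x_\theta|>\sqrt{R^2-c^2}$, we have $\psi_e(y_\theta)=2\tau$. All projections thus vanish there, and the support theorem contradicts the definition of $R$. So $R\le c$. In that case all projections vanish identically, and the harmonic is zero. The law of $Z$ is rotation invariant.

Let $\mu$ be the law of $|Z|^2/2$, and put $f(s):=\int_{v>s}(v-s)^{-1/2}\mu(dv)$. The density of $Z_1$ is proportional to $f(x^2/2)$. With $A:=c^2/2$, (3.3) reads
$$
2\tau f(s)=\int_{v>s+A}(v-s)^{-1/2}\mu(dv)\qquad\text{for a.e. }s>0 .
$$
We use the elementary identity
$$
\frac1\pi\int_A^v\frac{\sqrt A\,dw}{w\sqrt{(w-A)(v-w)}}=v^{-1/2}\qquad(v>A),
$$
which also underlies Craig's formula [6] for the normal tail. It gives
$$
2\tau f(s)=\frac1\pi\int_A^\infty f(s+w)\,\frac{\sqrt A\,dw}{w\sqrt{w-A}} .
$$
By the Lau–Rao theorem, $f$ is exponential. So $Z_1$ is Gaussian, and by rotation invariance so is $Z$. □

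**Proof of Theorem 4.1.** Gaussian vectors have all the properties $\mathrm L_k(\tau)$. Conversely, we may assume that $\tau<1/2$. By Proposition 2.1, every bivariate marginal has property $\mathrm L_1(\tau)$, and it inherits Assumption (C). It is Gaussian by Lemmas 3.1–3.5. Thus every linear combination of $Z$ is Gaussian. □

**Proof of Theorem 4.2.** Under (4.2), with $\Sigma$ the covariance matrix of $\varepsilon$, take $b_u$ proportional to $\Sigma^{-1}u$. Then $b_u\cdot\varepsilon$ is independent of $(\mathbf W,\Pi_u\varepsilon)$, and (4.1) follows.

Conversely, fix a countable dense set of directions that is closed under sign change. For almost every $w$, (4.1) holds conditionally on $\mathbf W=w$ for all these directions. The closedness and boundedness arguments in the proof of Proposition 2.1 extend this to all directions. The conditional law thus has property $\mathrm L_{m-1}(\tau)$. By Theorem 4.1, it is $\mathcal N(\mu(w),\Sigma(w))$ with $\Sigma(w)$ nonsingular.

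Independence forces $\Sigma(w)b_u$ to be parallel to $u$ for every direction in the dense set. As $b_u$ does not depend on $w$, we get $\Sigma(w)=\sigma(w)^2\Sigma$ for a fixed $\Sigma$, and $b_{-u}=-b_u$. With $x=(1,w')'$, (4.1) now gives
$$
b_u\cdot\mu(w)+\Phi^{-1}(\tau)\,\sigma(w)\,(b_u\cdot\Sigma b_u)^{1/2}=a_u\cdot x .
$$
Since $\Phi^{-1}(\tau)\ne0$, adding the equations for $u$ and $-u$ shows that $\sigma(w)$ is affine. Subtracting them shows that $\mu(w)$ is affine. This is (4.2). □

## References

[1] T. Adrian, M.K. Brunnermeier, CoVaR, Amer. Econ. Rev. 106 (2016) 1705-1741.

[2] S. Agmon, Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations, Princeton University Press, Princeton, 1982.

[3] J. Angrist, V. Chernozhukov, I. Fernández-Val, Quantile regression under misspecification, with an application to the U.S. wage structure, Econometrica 74 (2006) 539-563.

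[4] L.P. Barnes, A. Dytso, J. Liu, H.V. Poor, $L^1$ estimation: on the optimality of linear estimators, IEEE Trans. Inform. Theory 70 (2024), arXiv:2309.09129.

[5] A. Bensoussan, J.-L. Lions, G. Papanicolaou, Asymptotic Analysis for Periodic Structures, North-Holland, Amsterdam, 1978.

[6] J.W. Craig, A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations, in Proc. IEEE MILCOM, 1991, pp. 571-575.

[7] M.L. Eaton, A characterization of spherical distributions, J. Multivariate Anal. 20 (1986) 272-276.

[8] M. Hallin, Z. Lu, D. Paindaveine, M. Šiman, Local bilinear multiple-output quantile/depth regression, Bernoulli 21 (2015) 1435-1466.

[9] M. Hallin, D. Paindaveine, M. Šiman, Multivariate quantiles and multiple-output regression quantiles: From $L_1$ optimization to halfspace depth, Ann. Statist. 38 (2010) 635-669.

[10] C.D. Hardin, On the linearity of regression, Z. Wahrsch. Verw. Gebiete 61 (1982) 293-302.

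[11] S. Helgason, The Radon Transform, 2nd edition, Birkhäuser, Boston, 1999.

[12] A.M. Kagan, Yu.V. Linnik, C.R. Rao, Characterization Problems in Mathematical Statistics, Wiley, New York, 1973.

[13] R. Koenker, G. Bassett, Regression quantiles, Econometrica 46 (1978) 33-50.

[14] L. Kong, I. Mizera, Quantile tomography: using quantiles with multivariate data, Statist. Sinica 22 (2012) 1589-1610.

[15] K.-S. Lau, C.R. Rao, Integrated Cauchy functional equation and characterizations of the exponential law, Sankhyā Ser. A 44 (1982) 72-90.

[16] G. Letac, L. Mattner, M. Piccioni, The median of an exponential family and the normal law, Statist. Probab. Lett. 133 (2018) 38-41.

[17] H. Martini, K.J. Swanepoel, Antinorms and Radon curves, Aequationes Math. 72 (2006) 110-138.

[18] D. Paindaveine, M. Šiman, On directional multiple-output quantile regression, J. Multivariate Anal. 102 (2011) 193-212.

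[19] M. Piccioni, B. Kołodziejek, G. Letac, Location and scale behaviour of the quantiles of a natural exponential family, ESAIM Probab. Stat. 24 (2020), arXiv:1810.11917.

[20] A.M. Vershik, Some characteristic properties of Gaussian stochastic processes, Theory Probab. Appl. 9 (1964) 353-356.
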